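# THE LOCAL CONE OF A SET OF TRAJECTORIES, WITH APPLICATION TO THE CONDITIONS OF PONTRYAGIN AND GOH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a control system with a compact control set, a convex initial set, and dynamics that are measurable in time and continuously differentiable in the state, with bounded values and Jacobians. We show that the tangent cone to the set of trajectories, in the sup norm, is the union of the Pontryagin cones of the relaxed controls that generate the given trajectory. A linear functional is the Hadamard derivative, at that trajectory, of some payoff maximized there if and only if the maximum principle holds for all these relaxed controls. It is the Fréchet derivative of such a payoff if and only if Goh's condition holds for them as well. With finitely many further constraints, continuous and differentiable in the same sense, the conditions remain necessary. They remain exact in the normal case.

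## 1. INTRODUCTION

Varaiya [1], following Gamkrelidze [2] and Neustadt [3], regards the trajectories of a control system as a subset $A$ of a space of continuous functions. His basic necessary condition involves the local cone of $A$. In the application to control he works with a smaller cone $K_1$, generated by the variational equation, and the local cone is never computed. He also defines two derivatives, those of Hadamard and Fréchet. We ask what is lost in passing to $K_1$, and whether the choice of derivative changes what can be said about an optimal trajectory.

Theorem 3.1 computes the local cone and identifies all cones in the local approximation of $A$. Theorem 3.2 shows that the choice of derivative matters, and that in the normal case the difference is exactly Goh's condition on Lie brackets. This condition is usually classed as one of second order. In the sup norm it is of first order, and it completes the list of first-order conditions.

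Several parts of the picture are known. A maximum principle can be written for each representation of a trajectory [4, 5], and the variational cones of relaxed controls approximate the original reachable set [6]. Variational inclusions give estimates for tangent cones to sets of solutions [7], [8, Sec. 10.5]. Goh's condition [9] has been proved for smooth data, including abnormal problems and problems with control constraints [10, 11], and for control-affine systems with Lipschitz fields [12]. That fast oscillations generate brackets is also classical [13].

To my knowledge, the exact formula in the sup norm and the converse statements below are new. So is the necessity of Goh's condition for non-affine systems that are only measurable in time and $C^1$ in the state, with payoff and constraints differentiable at one trajectory only. We do not treat pointwise state constraints or merely Lipschitz fields.

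## 2. NOTATIONS, DEFINITIONS, AND PRELIMINARY RESULTS

Let $I=[0,1]$ and $X=C(I;R^n)$, with sup norm $\|\cdot\|$. Vectors carry the Euclidean norm and matrices the operator norm. Put $(Jv)(t)=\int_0^t v$. For a bounded sequence in $L^\infty$, the symbol $v_k\rightharpoonup v$ denotes weak* convergence, which is equivalent to $Jv_k\to Jv$ in $X$.

**Def. 2.1.** Let $g$ map $X$ into $R^m$, and let $G$ be continuous and linear. Then $g$ has the *Hadamard derivative* $G$ at $x$ if, for every $z$,
$$(g(x+\varepsilon w)-g(x))/\varepsilon\to Gz\quad\text{as }\varepsilon\downarrow0,\ w\to z .$$
It has the *Fréchet derivative* $G$ at $x$ if $g(x+z)-g(x)-Gz=o(\|z\|)$.

**Def. 2.2.** Let $x\in B\subset X$. The *local cone* $LC(B,x)$ consists of the limits of $(x_k-x)/\varepsilon_k$ with $x_k\in B$ and $\varepsilon_k\downarrow0$. The *local polar* $LP(B,x)$ consists of the $\varphi\in X^*$ that are nonpositive on $LC(B,x)$. The *Fréchet polar* $FP(B,x)$ consists of the $\varphi\in X^*$ such that $\varphi(x'-x)\le o(\|x'-x\|)$ for $x'\in B$.

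**Def. 2.3.** A set $Z\subset X$ is *approximable in $B$ at $x$* if, for each $\delta>0$ and all sufficiently small $\varepsilon>0$, there is a continuous $\eta:Z\to B$ with
$$\|\eta(y)-x-\varepsilon y\|\le\delta\varepsilon\quad\text{for all }y\in Z .$$
A convex cone is *in the local approximation* of $B$ at $x$ if the convex hull of each of its finite subsets is approximable [1, Def. 2.4.a].

The next fact, in the spirit of Gould and Tolle [14], is standard.

**Fact 2.1.** A functional $\varphi$ lies in $LP(B,x)$, respectively $FP(B,x)$, if and only if it is the Hadamard, respectively Fréchet, derivative at $x$ of a continuous $f:X\to R$ whose maximum on $B$ is attained at $x$.

*Proof.* The "if" part follows from the definitions. For the other part take $x=0$ and $f(0)=0$. In the Hadamard case put
$$f(z)=\varphi(z)-\varphi(z)^+\big(1-\operatorname{dist}(z,B)/\|z\|^2\big)^+ .$$
This function is continuous and nonpositive on $B$. Let $z=\varepsilon w$ with $\varepsilon\downarrow0$ and $w\to w_0$. If $w_0\notin LC(B,0)$, the second term eventually vanishes. Otherwise $\varphi(w_0)\le0$, and the second term is $o(\varepsilon)$.

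In the Fréchet case let $\sigma(r)=\sup\{\varphi(z):z\in B,\ \|z\|\le r\}=o(r)$, and put $f(z)=\varphi(z)-\|z\|^{-1}\int_{\|z\|}^{2\|z\|}\sigma$. Q.E.D.

**The control system.** The following assumptions are in force throughout. The set $U$ is a compact metric space, and $A_0\subset R^n$ is convex. The map $h:I\times R^n\times U\to R^n$ is measurable in $t$. Both $h$ and its Jacobian $h_x$ are continuous in $(x,u)$ and bounded by $L$. Our statements are local, so a cutoff shows that the bounds are needed only near the reference trajectory.

Let $A\subset X$ be the set of solutions of
$$\dot x=h(t,x,u(t)),\qquad x(0)\in A_0,$$
with $u$ measurable. Fix $\underline x\in A$, and put
$$q(t,u)=\big(h(t,\underline x(t),u)-\dot{\underline x}(t),\ h_x(t,\underline x(t),u)\big),\qquad Q(t)=\operatorname{co}q(t,U).$$
Let $V(t)$ be the projection of $Q(t)$ on its first factor. It contains $0$.

The set $\mathcal Q$ of measurable selections $(v,M)$ of $Q$ is convex, and is compact and metrizable in the weak* topology. By the theorems of Lyapunov and Aumann, the functions $q(\cdot,u(\cdot))$ are weak* dense in it. We also use the fact that a function measurable in $t$ and continuous in its other variables has a measurable maximizer over a measurable family of nonempty compact sets. See [8, Ch. 8] for these results.

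**Def. 2.4.** Let $\mathcal M=\{M:(0,M)\in\mathcal Q\}$. These are the Jacobians along $\underline x$ of the relaxed controls that generate $\underline x$. Let
$$\mathcal W=\{\xi+Jv:\ \xi\in A_0-\underline x(0),\ (v,N)\in\mathcal Q\text{ for some }N\},$$
and let $D$ be the closed cone generated by this convex set. For measurable $M$ with $|M|\le L$, let $S_Mw$ be the solution $y$ of $y=w+J(My)$. The *Pontryagin cone* of $M\in\mathcal M$ is $K(M)=S_MD$.

When $A_0=R^n$ and $M$ comes from the reference control, $K(M)$ is the cone $K_1$ of [1, Sec. 5B]. Gronwall's inequality gives
$$\|S_M\|\le e^L,\qquad \|S_M-S_N\|\le e^{2L}\|M-N\|_\infty .$$
It also gives
$$S_{M_k}w_k\to S_Mw\quad\text{whenever }M_k\rightharpoonup M,\ w_k\to w, \tag{2.1}$$
because $J((M_k-M)y)\to0$ for fixed $y$.

**Fact 2.2.** Let $x\in A$ have control $u$. Put $z=x-\underline x$ and $(v,M)=q(\cdot,u(\cdot))$. Then
$$\dot z=v+\tilde Mz,\qquad |\tilde M|\le L,\qquad \int_I|\tilde M-M|\le\omega(\|z\|),$$
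where $\omega$ is nondecreasing, is independent of $x$ and $u$, and tends to $0$ at $0$.

*Proof.* Take $\tilde M=\int_0^1h_x(t,\underline x+sz,u)\,ds$ and
$$\omega(r)=\int_I\sup_{u,\,|e|\le r}|h_x(t,\underline x+e,u)-h_x(t,\underline x,u)|\,dt .$$
Then $\omega(r)\to0$ by dominated convergence. Q.E.D.

**Def. 2.5.** Let $\psi\in X^*$ be represented by the vector measure $m_\psi$. The *costate* of $(\psi,M)$ is the bounded solution of
$$p(t)=m_\psi([t,1])+\int_t^1M^Tp\,ds .$$

Fubini's theorem gives, for absolutely continuous $y$,
$$\psi(y)=p(0)\cdot y(0)+\int_Ip\cdot(\dot y-My)\,dt. \tag{2.2}$$
As in (2.1), the costates of $(\psi_k,M_k)$ converge uniformly to that of $(\psi,M)$ when $\psi_k\to\psi$ in norm and $M_k\rightharpoonup M$.

**Def. 2.6.** Let $\mathcal L(t)$ be the set of pairs $(v,C)$ such that both points $(0,N)\pm s(v,C)$ lie in $Q(t)$ for some matrix $N$ and some $s>0$. The conditions of *Pontryagin* and *Goh* on a costate $p$ are as follows.

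**(P)** $p(0)\cdot(\xi-\underline x(0))\le0$ for all $\xi\in A_0$, and, for almost every $t$, $p(t)\cdot v\le0$ for all $v\in V(t)$.

**(G)** For almost every $t$, $p(t)\cdot(C_2v_1-C_1v_2)=0$ for all $(v_1,C_1),(v_2,C_2)\in\mathcal L(t)$.

**Remark 2.1.** a. Averaging the centers $N$ shows that $\mathcal L(t)$ is a linear space. Taking midpoints shows that it contains $(0,N-N')$ whenever $(0,N),(0,N')\in Q(t)$. Taking midpoints also shows that its projection on the first factor is
$$W(t)=\operatorname{span}\big(V(t)\cap-V(t)\big).$$
The orthogonal projector $P_t$ onto $W(t)^\perp$ is measurable in $t$.

b. Suppose that $h=h_0+\sum u_ih_i$ and that the reference control is interior to $U$. Then $\mathcal L(t)$ is spanned by the pairs $(h_i,\partial_xh_i)$, and (G) takes the familiar form $p\cdot[h_i,h_j]=0$.

We call $b=C_2v_1-C_1v_2$ a *bracket field* if $N,v_1,C_1,v_2,C_2$ are measurable and, for almost every $t$,
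$$(0,N)+a_1(v_1,C_1)+a_2(v_2,C_2)\in Q(t)\quad\text{whenever }|a_1|,|a_2|\le1. \tag{2.3}$$

**Fact 2.3.** Let $M\in\mathcal M$. The costate of $(\psi,M)$ satisfies (P) if and only if $\psi\le0$ on $K(M)$. It satisfies (G) if $\psi(S_MJb)\le0$ for every bracket field $b$.

*Proof.* By (2.2), $\psi(S_M(\xi+Jv))=p(0)\cdot\xi+\int p\cdot v$. Choosing $v(t)$ to maximize $p(t)\cdot v$ over $V(t)$ gives the first assertion.

For the second, maximize $p(t)\cdot b$ measurably over the compact set defined by (2.3). The maximum is nonnegative and has a nonpositive integral, so it vanishes almost everywhere. Any two elements of $\mathcal L(t)$ satisfy (2.3) after scaling, and either can be replaced by its negative. Hence (G) holds. Q.E.D.

## 3. STATEMENT OF THE MAIN THEOREMS AND COMMENTS

**Theorem 3.1.** Under the assumptions of Sec. 2,
$$LC(A,\underline x)=\bigcup_{M\in\mathcal M}K(M). \tag{3.1}$$
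Every compact subset of this cone is approximable in $A$ at $\underline x$. Consequently, a convex cone is in the local approximation of $A$ at $\underline x$ if and only if it is contained in $LC(A,\underline x)$.

Now let $A_Y\subset R^m$ be a closed convex cone. Let $g:X\to R^m$ be continuous, with $g(\underline x)\in A_Y$ and with derivative $G$ at $\underline x$. Put
$$B=\{x\in A:g(x)\in A_Y\}.$$
We allow $m=0$, in which case $B=A$. Fix $\varphi\in X^*$, and consider pairs $(\mu,\lambda)\ne0$ such that
$$\mu\ge0,\qquad\lambda\cdot a\ge0\ \ \forall a\in A_Y,\qquad\lambda\cdot g(\underline x)=0. \tag{3.2}$$
Such a pair is a *Pontryagin multiplier* for $M\in\mathcal M$ if the costate of $(\mu\varphi+\lambda\cdot G,M)$ satisfies (P). It is a *Goh multiplier* if that costate satisfies both (P) and (G).

**Theorem 3.2.** I. Let $G$ be a Hadamard derivative.

a. If $\varphi\in LP(B,\underline x)$, then for every convex cone $K\subset LC(A,\underline x)$ there is a pair $(\mu,\lambda)\ne0$ satisfying (3.2) with $\mu\varphi+\lambda\cdot G\le0$ on $K$. In particular, every $M\in\mathcal M$ has a Pontryagin multiplier.

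b. If every $M\in\mathcal M$ has a Pontryagin multiplier with $\mu=1$, then $\varphi\in LP(B,\underline x)$.

II. Let $G$ be a Fréchet derivative.

a. If $\varphi\in FP(B,\underline x)$, then every $M\in\mathcal M$ has a Goh multiplier.

b. If every $M\in\mathcal M$ has a Goh multiplier $(1,\lambda_M)$, with $\sup_M|\lambda_M|<\infty$, then $\varphi\in FP(B,\underline x)$.

**Corollary 3.1.** In case I, assume that no $M\in\mathcal M$ has a Pontryagin multiplier with $\mu=0$. Then $\varphi$ is the Hadamard derivative at $\underline x$ of a continuous payoff maximized on $B$ at $\underline x$ if and only if every $M\in\mathcal M$ has a Pontryagin multiplier.

In case II the same statement holds with "Goh" for "Pontryagin" and "Fréchet" for "Hadamard". Both normality assumptions are automatic when $m=0$.

**Comments.** The corollary says that, in the normal case, no further necessary condition can be expressed through first derivatives of the payoff. It does not say that an extremal is optimal for a prescribed payoff. For a prescribed $f$ with Fréchet derivative $\varphi$, the conclusion of II.b means that $\underline x$ is a local maximizer on $B$ of $f(x)-\gamma\|x-\underline x\|$ for every $\gamma>0$.

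The multipliers may depend on $M$, but for each $M$ a single costate satisfies both (P) and (G). Normality cannot be omitted from the corollary; see Sec. 5A.

## 4. PROOF OF THE MAIN THEOREMS

The constructions of trajectories are collected in the Appendix.

**Proof of Theorem 3.1.**

1. Let $x_k=\underline x+\varepsilon_ky_k\in A$, with $\varepsilon_k\downarrow0$ and $y_k\to y$. By Fact 2.2,
$$y_k-J(\tilde M_ky_k)=\varepsilon_k^{-1}\big(x_k(0)-\underline x(0)+Jv_k\big). \tag{4.1}$$
The left side is bounded, so $v_k\rightharpoonup0$. Along a subsequence $M_k\rightharpoonup M$. Then $M\in\mathcal M$ and $\tilde M_k\rightharpoonup M$. The right side of (4.1) lies in $D$. Hence $y-J(My)\in D$, that is, $y\in K(M)$.

2. Let $Z$ be a compact subset of the union in (3.1), and let $\delta>0$. Cover $Z$ by open balls of radius $\delta$ centered at $y_1,\dots,y_k\in Z$, and let $\pi_i$ be a subordinate partition of unity. Choose $M_i\in\mathcal M$ with $y_i\in K(M_i)$.

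The set $\mathcal W$ is convex and contains $0$. So there are a common $\rho>0$ and elements $w_i=\xi_i+Jv_i\in\mathcal W$, with $(v_i,N_i)\in\mathcal Q$, such that
$$\|\rho w_i-y_i+J(M_iy_i)\|\le\delta .$$
For $y\in Z$ put $M(y)=\sum\pi_i(y)M_i$ and $w(y)=\rho\sum\pi_i(y)w_i$. Then
$$\|w(y)-y+J(M(y)y)\|\le(2+L)\delta,$$
and therefore $\|S_{M(y)}w(y)-y\|\le e^L(2+L)\delta$.

3. For $\varepsilon\le1/\rho$, apply Lemma A-1 with $\gamma=\varepsilon^2$ to the triples $(0,0,M_i)$ and $(\xi_i,v_i,N_i)$. Give them the weights $(1-\varepsilon\rho)\pi_i(y)$ and $\varepsilon\rho\,\pi_i(y)$. The resulting matrix differs from $M(y)$ by at most $2L\varepsilon\rho$. We obtain continuous maps $\eta:Z\to A$ with
$$\eta(y)=\underline x+\varepsilon S_{M(y)}w(y)+o(\varepsilon)$$
uniformly on $Z$. Since $\delta$ is arbitrary, $Z$ is approximable.

Every point of an approximable set belongs to the local cone. This gives the remaining inclusion in (3.1) and the last assertion. Q.E.D.

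**Proof of Theorem 3.2, parts I.a and II.a.** In case I, let $K$ be the given cone. In case II, fix $M\in\mathcal M$, and let $K$ be the image under $S_M$ of the convex cone generated by $\mathcal W$ and the functions $Jb$, where $b$ ranges over the bracket fields. By Fact 2.3, it suffices to find $(\mu,\lambda)\ne0$ satisfying (3.2) with $\mu\varphi+\lambda\cdot G\le0$ on $K$.

Suppose there is none. We follow the fixed point argument of [1, Theorem A-1]. The convex cone
$$\{(\varphi(y)-r,\ Gy-a+\theta g(\underline x)):\ y\in K,\ a\in A_Y,\ r,\theta\ge0\}$$
lies in no half-space, so it is all of $R^{1+m}$. Let $\Sigma\subset R^m$ be a simplex containing the unit ball. Represent $(2,\sigma)$ in this cone for each vertex $\sigma$, and interpolate. We obtain affine maps $y(\sigma)\in K$, $a(\sigma)\in A_Y$ and $\theta(\sigma)\ge0$ on $\Sigma$ such that
$$\varphi(y(\sigma))\ge2,\qquad Gy(\sigma)=\sigma+a(\sigma)-\theta(\sigma)g(\underline x). \tag{4.2}$$

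We claim that there are $R$, a sequence $\varepsilon_k\downarrow0$, and continuous maps $x_k:\Sigma\to A$ such that, for large $k$ and all $\sigma$,
$$\|x_k(\sigma)-\underline x\|\le R\varepsilon_k,\qquad\varphi(x_k(\sigma)-\underline x)\ge\varepsilon_k, \tag{4.3}$$
$$\big|Gy(\sigma)-\varepsilon_k^{-1}\big(g(x_k(\sigma))-g(\underline x)\big)\big|\le1. \tag{4.4}$$

In case I, Theorem 3.1 gives $x_k(\sigma)=\underline x+\varepsilon_ky(\sigma)+o(\varepsilon_k)$ uniformly. Then (4.3) is clear, and (4.4) follows from Hadamard differentiability and the compactness of $\Sigma$.

In case II, write $y(\sigma)=\rho S_M\sum c_i(\sigma)w_i$, with finitely many generators $w_i$ and affine $c_i:\Sigma\to[0,1]$. Apply Lemma A-3 with $\Xi=(\varphi,G)$ and $\delta=1/(2\rho)$, and divide its $\varepsilon$'s by $\rho$. The Fréchet remainder of $g$ is $o(R\varepsilon_k)$, so the claim follows.

By (4.4), the vector inside the norm there defines a continuous map of $\Sigma$ into itself. At a fixed point $\sigma_k$, (4.2) gives
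$$g(x_k(\sigma_k))=\varepsilon_ka(\sigma_k)+\big(1-\varepsilon_k\theta(\sigma_k)\big)g(\underline x),$$
which lies in $A_Y$ for large $k$. Thus $x_k(\sigma_k)\in B$.

In case II, (4.3) contradicts $\varphi\in FP(B,\underline x)$. In case I, a cluster point $\sigma$ of the $\sigma_k$ gives $y(\sigma)\in LC(B,\underline x)$ with $\varphi(y(\sigma))\ge2$, again a contradiction. Q.E.D.

**Proof of part I.b.** Let $y\in LC(B,\underline x)$. By Theorem 3.1, $y\in K(M)$ for some $M\in\mathcal M$. Let $(1,\lambda)$ be a Pontryagin multiplier for $M$. By (3.2), $\lambda\cdot(g(x)-g(\underline x))\ge0$ on $B$, so $\lambda\cdot Gy\ge0$. Hence $\varphi(y)\le\varphi(y)+\lambda\cdot Gy\le0$. Q.E.D.

**Proof of part II.b.** Suppose that $x_k=\underline x+\varepsilon_ky_k\in B$, with $\|y_k\|=1$, $\varepsilon_k\to0$ and $\varphi(y_k)\to c>0$. In the notation of Fact 2.2,
$$\dot y_k=\varepsilon_k^{-1}v_k+\tilde M_ky_k. \tag{4.5}$$
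The $y_k$ need not have a convergent subsequence, and $M_k$ need not lie in $\mathcal M$. We shall replace $M_k$ by an element of $\mathcal M$ and use (G) to control the error.

1. *The limit measures.* The functions $(y_k,v_k,M_k)$ take values in a fixed compact set. By the compactness theorem for Young measures [16, Ch. IV], after passing to a subsequence there is a measurable family of probability measures on that set, with expectations $E_t$, such that
$$\int_I\Theta(t,y_k,v_k,M_k)\,dt\to\int_IE_t[\Theta(t,y,v,M)]\,dt$$
for every bounded $\Theta$ that is measurable in $t$ and continuous in the other variables. Taking $\Theta=\operatorname{dist}((v,M),Q(t))$ shows that, for almost every $t$, $(v,M)\in Q(t)$ almost surely.

For $a\in C^1(I)$ and $F\in C^1(R^n)$, (4.5) and integration by parts give
$$\int_Ia\,\nabla F(y_k)\cdot v_k\,dt=\varepsilon_k\int_Ia\,\frac{d}{dt}F(y_k)\,dt+O(\varepsilon_k)=O(\varepsilon_k).$$
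Using countably many $F$, dense in $C^1$ of the unit ball, we conclude that for almost every $t$
$$E_t[\nabla F(y)\cdot v]=0\quad\text{for all }F\in C^1(R^n). \tag{4.6}$$
This is the identity satisfied by holonomic measures; compare [15].

In particular $E_t[v]=0$. Therefore $M_\infty(t)=E_t[M]$ defines an element of $\mathcal M$. The barycenter of a compactly supported probability measure in a finite-dimensional space lies in the relative interior of the convex hull of its support. Hence, almost surely,
$$(v,M-M_\infty(t))\in\mathcal L(t),\quad\text{and so}\quad P_tv=0. \tag{4.7}$$

2. *The replacement.* Fix $\delta>0$. Choose finitely many nonnegative $C^1$ functions $\chi_j$ whose sum is $1$ on the unit ball of $R^n$, with $\chi_j$ supported within $\delta$ of a point $e_j$. Apply (4.6) to $F(y)=\chi_j(P_ty)\,\ell\cdot y$, for arbitrary $\ell\in R^n$. Since $P_tv=0$, we obtain $E_t[\chi_j(P_ty)v]=0$.

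Define
$$N_j(t)=\frac{E_t[\chi_j(P_ty)M]}{E_t[\chi_j(P_ty)]},$$
with $N_j(t)=M_\infty(t)$ where the denominator vanishes. The point $(0,N_j(t))$ is an average of points of $Q(t)$, so $N_j\in\mathcal M$. Put
$$N(t,y)=\sum_j\chi_j(P_ty)N_j(t),\qquad N^k(t)=N(t,y_k(t)).$$
Then $N^k\in\mathcal M$. Moreover $N^k\rightharpoonup M_\infty$, because $E_t[N(t,y)]=M_\infty(t)$.

3. *The estimate.* Let $(1,\lambda_k)$ be the given Goh multiplier for $N^k$, and let $p_k$ be its costate. Along a subsequence the $\lambda_k$ converge, and the $p_k$ converge uniformly to some $p$. The limit satisfies (G), and $\sup|p|$ has a bound independent of $\delta$.

By (3.2) and Fréchet differentiability, $\liminf\lambda_k\cdot Gy_k\ge0$. By (2.2), (4.5), (P) and Fact 2.2,
$$\varphi(y_k)+\lambda_k\cdot Gy_k\le\int_Ip_k\cdot(M_k-N^k)y_k\,dt+o(1).$$
Consequently,
$$c\le\int_IE_t\big[p(t)\cdot(M-N(t,y))y\big]\,dt. \tag{4.8}$$

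4. *The two components of $y$.* Fix $t$ outside the exceptional null sets. Write $y=P_ty+\Pi y$, where $\Pi$ is the orthogonal projector onto $W(t)$.

For $v_1,v_2\in W(t)$ choose $(v_i,C_i)\in\mathcal L(t)$, and set
$$\beta(v_1,v_2)=p(t)\cdot C_1v_2 .$$
By (G) this also equals $p(t)\cdot C_2v_1$. Thus it depends on neither choice, and $\beta$ is a symmetric bilinear form on $W(t)$.

By (4.7) and Remark 2.1.a, $(v,M-N(t,y))\in\mathcal L(t)$ almost surely. Applying (4.6) to $F(y)=\frac12\beta(\Pi y,\Pi y)$ gives
$$E_t\big[p(t)\cdot(M-N(t,y))\Pi y\big]=E_t[\beta(v,\Pi y)]=0 .$$

For the other component we use $E_t[\chi_j(P_ty)(M-N_j(t))]=0$. It gives
$$E_t\big[p(t)\cdot(M-N(t,y))P_ty\big]=\sum_jE_t\big[\chi_j(P_ty)\,p(t)\cdot(M-N_j(t))(P_ty-e_j)\big]\le2L\delta|p(t)| .$$
By (4.8), $c\le2L\delta\sup|p|$. This is false for small $\delta$. Q.E.D.

**Proof of Corollary 3.1.** In view of Fact 2.1 and Theorem 3.2, only the boundedness required in II.b needs proof. Suppose that $(1,\lambda_k)$ is a Goh multiplier for $M_k$ and that $|\lambda_k|\to\infty$. Along a subsequence, $M_k\rightharpoonup M\in\mathcal M$ and $(1,\lambda_k)/|\lambda_k|\to(0,\lambda)$. The normalized costates converge uniformly. Hence $(0,\lambda)$ is a Goh multiplier for $M$, contrary to the assumption. Q.E.D.

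## 5. APPLICATION OF THEOREMS 3.1 AND 3.2

In each example $\underline x=0$ and the reference control is $0$.

### A. A Nonconvex Local Cone

Let $\dot x=ux$, with $U=[-1,1]$ and $A_0=R$. Here $\mathcal M=\{M:|M|\le1\}$, and $K(M)$ is the line spanned by $\exp JM$. The cone $K_1$ consists of the constants. The local cone is the nonconvex cone of absolutely continuous $y$ with $|\dot y|\le|y|$.

Take $\varphi(x)=x(0)$, $g(x)=x(1)-x(0)$ and $A_Y=\{0\}$. Every $M$ has a Goh multiplier, because $K(M)$ is one-dimensional and all bracket fields vanish.

On the other hand, the convex cone $\{y:|\dot y|\le y\}$ lies in the local cone and contains $1$, $e^t$ and $e^{-t}$. These three functions force $\mu=\lambda=0$ in I.a. So no payoff with derivative $\varphi$ is maximized on $B$ at $0$. Part I.a is therefore strictly stronger than the whole family of maximum principles, and the normality assumption in Corollary 3.1 is needed.

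### B. The Two Derivatives Give Different Conditions

Let
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2-x_2u_1,$$
with $U=[-1,1]^2$, $A_0=\{0\}$ and $\varphi(x)=x_3(1)$. Then $\mathcal M=\{0\}$ and
$$LC(A,0)=\{y:y(0)=0,\ y_3\equiv0\}.$$
The costate $p=(0,0,1)$ satisfies (P) and violates (G). Some continuous payoff with Hadamard derivative $\varphi$ is therefore maximized at $0$, but none with Fréchet derivative $\varphi$ is.

The obstruction is visible in the controls $u=(\cos(t/\varepsilon),\sin(t/\varepsilon))$. They give $\|x\|=O(\varepsilon)$ and $x_3(1)=\varepsilon+O(\varepsilon^2)$. The quotients $x/\varepsilon$ are bounded but have no uniform limit, so the local cone does not record them.

### C. A Condition That Is Not of First Order

Let $\dot x_1=u$ and $\dot x_2=x_1^2$, with $U=[-1,1]$, $A_0=\{0\}$ and $\varphi(x)=x_2(1)$. Conditions (P) and (G) hold, although the generalized Legendre condition for maximizing $\varphi$ fails. In agreement with Corollary 3.1, the payoff $x_2(1)-2\int x_1^2$ has derivative $\varphi$ and is maximized at $0$.

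## APPENDIX

The first lemma is a form of Gamkrelidze's chattering construction [2].

**Lemma A-1.** There is a nondecreasing function $\vartheta(r)=o(r)$, depending only on $h$ and $\underline x$, with the following property. Let $\xi_i\in A_0-\underline x(0)$ and $(v_i,M_i)\in\mathcal Q$ for $1\le i\le k$. For $\pi$ in the standard simplex $\Delta$, put
$$z(\pi)=S_{\sum\pi_iM_i}\sum\pi_i(\xi_i+Jv_i).$$
Then for every $\gamma>0$ there is a continuous map $x:\Delta\to A$ with
$$\|x(\pi)-\underline x-z(\pi)\|\le\gamma+\vartheta(\|z(\pi)\|+\gamma).$$

*Proof.* 1. In the setting of Fact 2.2, let $z^0=S_M(z(0)+Jv)$. Then
$$z-z^0=S_{\tilde M}J\big((\tilde M-M)z^0\big).$$
First this gives $\|z\|\le(1+2Le^L)\|z^0\|$. It then gives $\|z-z^0\|\le\vartheta(\|z^0\|)$, where
$$\vartheta(r)=e^Lr\,\omega\big((1+2Le^L)r\big).$$

2. By density, (2.1) and the compactness of $\Delta$, we can replace each $(v_i,M_i)$ by some $q(\cdot,u_i(\cdot))$ while changing $z(\pi)$ by at most $\gamma/2$ for all $\pi$.

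Divide $I$ into $\nu$ equal intervals. Divide each of these into $k$ consecutive parts, in the proportions $\pi_i$, and use $u_i$ on the $i$-th part. Let $x(\pi)$ be the trajectory of this control from $\underline x(0)+\sum\pi_i\xi_i$. For fixed $\nu$, a small change in $\pi$ changes the control only on a set of small measure. So $x(\pi)$ is continuous, by Gronwall's inequality.

If $\nu\to\infty$ and $\pi^\nu\to\pi$, the indicator of the set on which $u_i$ is used converges weak* to $\pi_i$. By (2.1) and compactness, for large $\nu$ the corresponding $z^0$ lies within $\gamma$ of the original $z(\pi)$, for all $\pi$. Step 1 completes the proof. Q.E.D.

With measurable data a small loop of controls does not close exactly, and the accumulated error can be much larger than the loop. Reversing the sign of the loop, however, reverses this error and preserves the bracket. We exploit this by means of the following theorem [17]: *for any finite sequence of vectors of norm at most $1$ in a $d$-dimensional normed space, signs can be chosen so that every signed partial sum has norm at most $2d$.*

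**Lemma A-2.** Let $\alpha_1,\alpha_2$ be smooth $1$-periodic functions of mean zero that vanish near the integers and satisfy $|\dot\alpha_i|\le1$. Put $\kappa=\int_0^1\alpha_1\dot\alpha_2$. Let $b=C_2v_1-C_1v_2$ be a bracket field, and let $\Xi:X\to R^d$ be continuous and linear.

For $\tau=1,\frac12,\frac13,\dots$ there are step functions $s_\tau:I\to\{-1,0,1\}$ such that the functions
$$(v_\tau,C_\tau)=s_\tau\sum_{i=1}^2\dot\alpha_i(t/\tau)\,(v_i,C_i),\qquad o_\tau=\tau^{-1}Jv_\tau$$
have the following properties as $\tau\to0$.

(i) The $o_\tau$ are bounded in $X$, and $\Xi o_\tau\to0$.

(ii) $o_\tau\rightharpoonup0$, $C_\tau\rightharpoonup0$, and $C_\tau o_\tau\rightharpoonup\kappa b$.

(iii) $o_\tau\to0$ uniformly on the set where $\alpha_1(t/\tau)=\alpha_2(t/\tau)=0$.

*Proof.* 1. Let $T$ range over the open intervals $(l\tau,(l+1)\tau)$ in $I$. Write $v_{i,T}$ and $C_{i,T}$ for the means over $T$. Put
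$$\ell_T=\tau^{-1}J\Big(1_T\sum_i\dot\alpha_i(t/\tau)v_i\Big),\qquad\hat\ell_T=1_T\sum_i\alpha_i(t/\tau)v_{i,T}.$$
Both functions are continuous. The second is supported in $T$ and is bounded by $4L$. The first vanishes before $T$ and equals a constant $d_T$ after $T$. Moreover,
$$\|\ell_T-\hat\ell_T\|\le\eta_T:=\tau^{-1}\int_T\sum_i|v_i-v_{i,T}|,$$
and in particular $|d_T|\le\eta_T$.

Means over shrinking partitions converge in $L^1$, so $e(\tau)=\sum_T\tau\eta_T\to0$. Let $\eta=(e(\tau)+\tau)^{1/2}$, and let $|\Xi|$ be the total variation of the matrix measure representing $\Xi$. Call $T$ *good* if $\eta_T\le\eta$ and $|\Xi|(T)\le\eta$. The remaining intervals have total length at most
$$\big(e(\tau)+\tau|\Xi|(I)\big)/\eta,$$
which tends to $0$. Put $s_\tau=0$ on them.

2. For good $T$, the vectors $(d_T,\Xi\hat\ell_T)\in R^{n+d}$ are $O(\eta)$. By the theorem quoted above, we can choose the values $s_T=\pm1$ of $s_\tau$ on these intervals so that all partial sums of $s_T(d_T,\Xi\hat\ell_T)$, taken from left to right, are $O(\eta)$.

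We have $o_\tau=\sum s_T\ell_T$. Put $\hat o_\tau=\sum s_T\hat\ell_T$. Then
$$\|o_\tau-\hat o_\tau\|=O(\eta),\qquad\Xi\hat o_\tau=O(\eta).$$
This proves (i) and (iii).

3. To prove (ii), we may replace $o_\tau$ by $\hat o_\tau$, and $C_i$ by $C_{i,T}$ on each $T$, since the errors tend to $0$ in $L^1$. After this replacement, $o_\tau$ and $C_\tau$ have mean zero on every $T$. On a good interval their product has mean
$$\kappa\,(C_{2,T}v_{1,T}-C_{1,T}v_{2,T}),$$
because $s_T^2=1$, $\int\alpha_i\dot\alpha_i=0$ and $\int\dot\alpha_1\alpha_2=-\kappa$. The step function formed by these means, set equal to zero on the other intervals, converges to $\kappa b$ in $L^1$. Hence the primitives converge uniformly to the required limits. Q.E.D.

**Lemma A-3.** Let $M\in\mathcal M$, and let $\Xi:X\to R^d$ be continuous and linear. Suppose that each of $w_1,\dots,w_k$ either lies in $\mathcal W$ or is the primitive of a bracket field. For every $\delta>0$ there are $R$, a sequence $\varepsilon_\nu\downarrow0$, and continuous maps $x_\nu:[0,1]^k\to A$ such that, for all $c$,
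$$\|x_\nu(c)-\underline x\|\le R\varepsilon_\nu,\qquad\Big|\varepsilon_\nu^{-1}\Xi(x_\nu(c)-\underline x)-\Xi S_M\sum_{l=1}^k c_lw_l\Big|\le\delta .$$

*Proof.* 1. Use the index $i$ for the elements $w_i=\xi_i+Jv_i$ of $\mathcal W$, with $(v_i,N_i)\in\mathcal Q$. Use the index $j$ for the elements $w_j=Jb^j$, and let $N^j$ be the center in (2.3) for $b^j$.

Choose a nonzero smooth function $\alpha_2$ of mean zero, supported in $(0,1/k)$, and put $\alpha_1=\dot\alpha_2$. Scale them so that $|\dot\alpha_1|,|\dot\alpha_2|\le1$, and extend them periodically. Then $\kappa=\int\dot\alpha_2^2>0$.

Apply Lemma A-2 to each $b^j$, using translates of this pair with disjoint supports. We obtain $v^j_\tau$, $C^j_\tau$ and $o^j_\tau$. By (2.3), $(v^j_\tau,N^j+C^j_\tau)\in\mathcal Q$. By (iii), $C^j_\tau o^{j'}_\tau\to0$ uniformly when $j\ne j'$.

2. Fix $r\in(0,1/(2k)]$ and put $\varepsilon=\kappa r^2\tau$. For small $\tau$, form the convex combination with the following weights:

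- $\varepsilon c_i$ on $(\xi_i,v_i,N_i)$;
- $r\sqrt{c_j}$ on $(0,v^j_\tau,N^j+C^j_\tau)$;
- $r(1-\sqrt{c_j})$ on $(0,0,N^j)$;
- the remaining weight on $(0,0,M)$.

Its matrix is
$$M_{c,\tau}=M^r+r\sum_j\sqrt{c_j}\,C^j_\tau+O(\varepsilon),\qquad M^r=M+r\sum_j(N^j-M).$$
The function $z$ of Lemma A-1 is $\varepsilon y$, where
$$y=S_{M_{c,\tau}}\Big(\sum_ic_iw_i+O_{c,\tau}\Big),\qquad O_{c,\tau}=\frac1{\kappa r}\sum_j\sqrt{c_j}\,o^j_\tau .$$
For fixed $r$, these functions are bounded uniformly in $c$ and $\tau$.

3. The definition of $S$ gives
$$y-O_{c,\tau}=S_{M_{c,\tau}}\Big(\sum_ic_iw_i+J(M_{c,\tau}O_{c,\tau})\Big).$$
By Lemma A-2 and step 1, as $\tau\to0$,
$$M_{c,\tau}\rightharpoonup M^r,\qquad M_{c,\tau}O_{c,\tau}\rightharpoonup\sum_jc_jb^j,\qquad\Xi O_{c,\tau}\to0 .$$
These limits also hold when $c$ is replaced on the left by a sequence converging to $c$. By (2.1) and compactness,
$$\Xi y\to\Xi S_{M^r}\sum_lc_lw_l$$
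uniformly in $c$.

Choose $r$ so small that this limit is within $\delta/2$ of $\Xi S_M\sum_lc_lw_l$ for all $c$. Lemma A-1, with $\gamma=\varepsilon^2$, gives trajectories that depend continuously on $c$ and equal $\underline x+\varepsilon y+o(\varepsilon)$ uniformly. For all small $\tau$ they have the required properties. Q.E.D.
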